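\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bayes}{\varepsilon_{\mathrm{Bayes}}}
\newcommand{\lp}{\ell_{\mathrm{pool}}}

\title{Nearly Tight Universal Bounds on the Bayes Error\\ from a Near-Optimal Number of Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes optimal learning threshold (BOLT) bounds the Bayes error of an $m$-class task by the risk of a model with $m-1$ output scores. Even for the best model, this bound can be almost twice the Bayes error. This work constructs, for every $0<\delta\le1/2$, a convex piecewise-linear loss with $\mathcal{O}(\delta^{-1}\log(1/\delta)\log m)$ scores whose risk bounds the Bayes error for every model, and whose minimal risk is at most $1+\delta$ times the Bayes error. Every convex loss with these properties needs $\ln(\delta m)/(3\delta)$ scores, so the construction is optimal up to a factor $\mathcal{O}(\log(1/\delta))$ when $m\ge\delta^{-2}$. The loss also yields a classifier with excess error at most $\delta$. Known label embeddings use order $\delta^{-2}\log m$ scores for this guarantee, and we show that they cannot use substantially fewer. For losses that keep the form of BOLT, we lower the factor from $2$ to $5/4$ and prove that it cannot go below $7/6$.
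\end{abstract}

\section{Introduction}

The Bayes error rate (BER) is the benchmark against which every classifier is measured. For a task with feature $X$, class index $\Lambda\in\{1,\ldots,m\}$ and posterior $\eta_\lambda(x)=\Pr\{\Lambda=\lambda\mid X=x\}$, it equals
\begin{equation}
\Bayes=\EE\bigl[1-\max_\lambda\eta_\lambda(X)\bigr].
\end{equation}
The posterior is rarely known. However, a suitable loss has the property that the risk of \emph{any} model bounds the BER from above. Such a universal bound can be estimated from samples and used as a training objective.

Tavasoli Naeini, Bereyhi, Noshad, Liang and Hero \cite{bolt} proposed a loss of this kind, called BOLT, which is affine in $m-1$ bounded scores. Their main result \cite[Theorems~2--4]{bolt} is that its minimal risk satisfies
\begin{equation}\label{eq:bolt}
0\le\cL^\star_{\mathrm{BOLT}}-\Bayes\le\Delta^\star:=
\min\Bigl\{(1-2^{2-m})\Bayes,\ \frac m2\Bigl(1-\frac1m-\Bayes\Bigr)\Bigr\}.
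\end{equation}
The resulting factor $2-2^{2-m}$ is attained. For the constant posterior proportional to $(1,1,2,4,\ldots,2^{m-2})$, we have $\Bayes=1/2$, while \cite[Theorem~3]{bolt} gives $\cL^\star_{\mathrm{BOLT}}=1-2^{1-m}$. A smaller gap therefore requires a different loss.

Two other losses mark the ends of a tradeoff. The mean absolute error on the probability simplex \cite{ghosh} has no gap, but it keeps all $m-1$ scores. The binary-encoded loss of \cite{bep} uses $\lceil\log_2m\rceil$ scores, but it again loses a factor of two. This work determines the tradeoff between these ends up to a logarithmic factor.

\subsection{Contributions}
\begin{enumerate}
\item We construct a convex loss with $\mathcal{O}(\delta^{-1}\log(1/\delta)\log m)$ scores for which \eqref{eq:bolt} improves to
\[
0\le\cL^\star-\Bayes\le\min\Bigl\{\delta\Bayes,\ 1-\frac1m-\Bayes\Bigr\}
\]
(Theorem~\ref{thm:main}). For fixed $\delta$, both branches of the gap shrink and the number of scores becomes logarithmic in $m$.
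\item We prove that every convex universal bound with factor $1+\delta$ needs at least $\ln(\delta m)/(3\delta)$ scores (Theorem~\ref{thm:lower}).
\item We show that the new risk bounds the error of an explicit randomized classifier, and that a deterministic rule recovers the Bayes classifier when the posterior margin exceeds $2\delta$ (Theorem~\ref{thm:margin}). The corresponding guarantees of \cite{zs} use order $\delta^{-2}\log m$ scores. Neither affine losses nor methods that estimate a linear image of the posterior can avoid a nearly quadratic dependence on $1/\delta$ (Theorem~\ref{thm:barrier}).
\item Among losses that are affine in independently bounded scores, as BOLT is, we obtain the factor $4/3$ explicitly and the factor $5/4$ with $\mathcal{O}(\log m)$ scores. For $m\ge3$, no factor below $7/6$ is possible in this class (Theorem~\ref{thm:box}).
\end{enumerate}

\subsection{Organization}
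Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:bound} characterizes universal bounds and proves the combinatorial inequality behind our construction. Section~\ref{sec:loss} defines and analyzes the loss. Section~\ref{sec:limits} gives the converse results, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\subsection{Notation}
Throughout, $m\ge2$, $[m]=\{1,\ldots,m\}$ and $[t]_+=\max\{t,0\}$. The set of probability vectors on $[m]$ is $\cP_m$. For $S\subseteq[m]$ and $q\in\R^m$, we write $S^c$ for the complement of $S$, $\one_S$ for its indicator vector, and $q(S)=\sum_{\lambda\in S}q_\lambda$. A task is any joint distribution of $(X,\Lambda)$. Its maximum-a-posteriori (MAP) classifier is $\lambda^\star(x)$.

\section{Related Work}\label{sec:related}

\subsection{Bounding Bayes Error}
The nearest-neighbor bound of Cover and Hart \cite{cover} and the multiclass Henze--Penrose bound of Sekeh et al.\ \cite{sekeh} can, like BOLT, exceed the BER by a factor close to two. Exact representations are known when $m-1$ scores are available. The simplest uses the loss $1-z_\lambda$ with $z\in\cP_m$, which is half the mean absolute error studied in \cite{ghosh}. Duchi et al.\ \cite{duchi} give the general correspondence between convex losses and concave functions of the posterior.

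\subsection{Learning with Few Scores}
Ramaswamy and Agarwal \cite{ccdim} showed that a convex loss consistent for all $m$-class tasks needs $m-1$ scores. Logarithmically many suffice when abstention is allowed \cite{bep}, or when one class has posterior above $1/2$ \cite{nueve}. The closest result for arbitrary posteriors that we know is due to Zhang and Scott \cite{zs}. They regress onto a low-coherence label embedding and obtain excess error $\mathcal{O}(\delta)$, as well as consistency under a margin of order $\delta$, with $\mathcal{O}(\delta^{-2}\log m)$ scores. The same rate appears in a recent result for the Jaccard loss \cite{jaccard}. Grouping classes into overlapping sets goes back to output codes \cite{ecoc}. Hadamard codes were used for this purpose in \cite{secoc}, and hashing in \cite{mach}.

\subsection{Sketching and Convex Geometry}
Our loss uses the Count-Min estimate of Cormode and Muthukrishnan \cite{cm}. Lemma~\ref{lem:scale} is a weighted version of the selectors of group testing \cite{selectors}, which were combined across several sizes in \cite{super}. Li et al.\ \cite{lnw} proved a uniform guarantee close to the case $b=r$ of that lemma, together with a quadratic lower bound for deterministic heavy hitters. Theorem~\ref{thm:lower} adapts the volume argument of Danzer and Gr\"unbaum \cite{dg}, in the multiple-covering form of Nasz\'odi et al.\ \cite{nsw}. Theorem~\ref{thm:barrier} applies Alon's rank bound \cite{alon}, following its use for deterministic sketches in \cite{nnw}.

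\section{Universal Bounds from Pooled Classes}\label{sec:bound}

\subsection{Preliminaries}
A \emph{loss with $d$ scores} is a measurable map $\ell:\cK\times[m]\to[0,\infty)$, where $\cK\subseteq\R^d$ is nonempty and convex. It is called convex, or affine, if each $\ell(\cdot,\lambda)$ is. A model is a measurable map $h$ from the feature space to $\cK$. Its risk is $\cL(h)=\EE[\ell(h(X),\Lambda)]$, and $\cL^\star=\inf_h\cL(h)$.

\begin{definition}[Tightness]
A loss is \emph{$\delta$-tight} if $\Bayes\le\cL^\star\le(1+\delta)\Bayes$ for every $m$-class task.
\end{definition}

Tightness reduces to two conditions that do not involve the task.

\begin{lemma}[Characterization of tight losses]\label{lem:char}
A convex loss is $\delta$-tight if and only if both of the following hold.
\begin{enumerate}
\item[(a)] For all $z\in\cK$ and $S\subseteq[m]$, we have $\sum_{\lambda\in S}(1-\ell(z,\lambda))\le1$.
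\item[(b)] For all $y\in[m]$ and $\epsilon>0$, some $z^y\in\cK$ satisfies $\ell(z^y,\lambda)\le(1+\delta)\one\{\lambda\ne y\}+\epsilon$ for every $\lambda$.
\end{enumerate}
Under (a), let $\widehat\Lambda_h$ be the randomized classifier that assigns probability $[1-\ell(h(X),\lambda)]_+$ to each class $\lambda$ and spreads the remaining probability uniformly. Then
\begin{equation}\label{eq:chain}
\Bayes\le\Pr\{\widehat\Lambda_h\ne\Lambda\}\le\cL(h)\qquad\text{for every model }h.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

For $|S|=1$, condition (a) says that the loss is nonnegative, so this need not be checked separately in our constructions.

\subsection{Pooling at a Single Scale}
A \emph{pool} is a subset of $[m]$. Given masses $q\in\R_+^m$, the total mass of a pool containing $\lambda$ is an overestimate of $q_\lambda$. With few pools, some classes may be badly overestimated by all their pools. The next lemma limits the number of such classes.

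\begin{lemma}[Few classes are overestimated]\label{lem:scale}
Let $1\le b\le r$ and $n\ge108(r^2/b)\ln(m+1)$ be integers. There are pools $G_1,\ldots,G_n$ such that, for every $q\in\R_+^m$ and every $T\subseteq[m]$ with $|T|\le r$, fewer than $b$ classes $\lambda$ satisfy
\begin{equation}\label{eq:bad}
q(G_j\setminus\{\lambda\})>q(T^c)/r\qquad\text{for all $j$ with }\lambda\in G_j.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

\subsection{Extension to All Scales}
For a family of pools that includes $G_0=[m]$, define the overestimate of class $\lambda$ as
\begin{equation}
\xi_\lambda(q)=\min_{j:\lambda\in G_j}q(G_j)-q_\lambda\ge0.
\end{equation}
Condition (a) involves only sums over sets of classes, so we do not need every overestimate to be small. It suffices to control their sums. This lets us tolerate $r^2/K$ exceptional classes at scale $r$, and then each scale costs only $\mathcal{O}(K\log m)$ pools.

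\begin{theorem}[Pooling inequality]\label{thm:pool}
Let $K\ge4$ be a power of two and let $n=\lceil108K\ln(m+1)\rceil\log_2K$. There are pools $G_0=[m],G_1,\ldots,G_n$ such that, for all $q\in\R_+^m$, $S\subseteq[m]$ and $y\in S$,
\begin{equation}\label{eq:pool}
\sum_{\lambda\in S}\xi_\lambda(q)\le\frac12\,q(S^c)+\frac{12}{K}\,(|S|-1)\,q([m]\setminus\{y\}).
\end{equation}
\end{theorem}

\begin{proof}
Call $r=2,4,8,\ldots,K$ the scales. For each scale, apply Lemma~\ref{lem:scale} with $b=\lceil r^2/K\rceil\le r$. Since $r^2/b\le K$, it suffices to use $\lceil108K\ln(m+1)\rceil$ pools. Take all these pools together with $G_0$. Adding pools cannot increase $\xi_\lambda=\xi_\lambda(q)$, so for every scale $r$ and every $T$ with $|T|\le r$,
\begin{equation}\label{eq:count}
\#\{\lambda:\xi_\lambda>q(T^c)/r\}<r^2/K.
\end{equation}

Put $k=|S|$ and $\beta=q([m]\setminus\{y\})$. With $T=\{y\}$ and $r=2$, \eqref{eq:count} gives $\xi_\lambda\le\beta/2$ for every $\lambda$. This proves \eqref{eq:pool} for $k=1$.

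For a scale $R\ge4$, the intervals $[\beta/r,2\beta/r]$ with $r=4,8,\ldots,R$ cover $[\beta/R,\beta/2]$. Using \eqref{eq:count} with $T=\{y\}$ at each of these scales, we obtain
\begin{equation}\label{eq:large}
\sum_{\lambda=1}^m\Bigl[\xi_\lambda-\frac\beta R\Bigr]_+
\le\sum_{r=4,8,\ldots,R}\frac\beta r\,\#\Bigl\{\lambda:\xi_\lambda>\frac\beta r\Bigr\}
\le\sum_{r=4,8,\ldots,R}\frac{\beta r}{K}\le\frac{2R\beta}{K}.
\end{equation}

Suppose that $2\le k\le K/2$, and let $R$ be the least power of two with $R\ge2k$. Then $4\le R\le K$. Since $R/2$ is even and less than $2k$, we also have $R\le4(k-1)$. By \eqref{eq:count} with $T=S$, fewer than $R^2/K$ classes have $\xi_\lambda>q(S^c)/R$. Hence
\[
\sum_{\lambda\in S}\min\Bigl\{\xi_\lambda,\frac\beta R\Bigr\}
\le k\,\frac{q(S^c)}{R}+\frac{R^2}{K}\cdot\frac\beta R
\le\frac{q(S^c)}2+\frac{R\beta}{K}.
\]
Adding \eqref{eq:large} and using $3R\le12(k-1)$ gives \eqref{eq:pool}.

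Finally, if $k>K/2$, then both $k$ and $K$ are at most $2(k-1)$. Taking $R=K$ in \eqref{eq:large} gives $\sum_{\lambda\in S}\xi_\lambda\le k\beta/K+2\beta\le6(k-1)\beta/K$.
\end{proof}

\section{The Pooled Loss}\label{sec:loss}

\subsection{Definition of the Loss}
Fix $0<\delta\le1/2$, and let $K$ be the least power of two with $K\ge18/\delta$. Then
\begin{equation}\label{eq:K}
K<36/\delta,\qquad 12/K\le\delta/(1+\delta).
\end{equation}
Take the pools of Theorem~\ref{thm:pool} and assign one score to each, so that $d=n+1$. Let
\[
\mathcal Q=\{q\in\R^m_+:q([m])\le1\},\qquad Aq=\bigl(q(G_0),\ldots,q(G_n)\bigr).
\]

\begin{definition}[Pooled loss]
For $z=(z_0,\ldots,z_n)\in[0,1]^d$ and $\lambda\in[m]$, let
\begin{align}
\phi(z,\lambda)&=\Bigl(1-\frac1m\Bigr)(1-z_0)+(1+\delta)\Bigl(z_0-\min_{j:\lambda\in G_j}z_j\Bigr),\\
\lp(z,\lambda)&=\phi(z,\lambda)+3\min_{q\in\mathcal Q}\|z-Aq\|_\infty.\label{eq:loss}
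\end{align}
\end{definition}

The function $\phi$ charges the model for the lowest score among the pools of the true class. Lowering $z_0$ moves the model toward a uniform guess. The last term of \eqref{eq:loss} does not depend on the label, and penalizes scores that are inconsistent with every assignment of masses. It is a multiple of the $\ell_\infty$ distance to a polytope, so $\lp$ is convex and piecewise linear. Subtracting one from each score gives the range $[-1,0]$ used in \cite{bolt}.

\subsection{Population Risk Minimization}

\begin{theorem}[Nearly tight multiclass BER bound]\label{thm:main}
The pooled loss has
\begin{equation}\label{eq:dim}
d\le\frac{4000}{\delta}\,\log_2\Bigl(\frac{36}{\delta}\Bigr)\ln(m+1)
\end{equation}
scores. For every task and every model $h$, it satisfies $\Bayes\le\Pr\{\widehat\Lambda_h\ne\Lambda\}\le\cL(h)$. Moreover,
\begin{equation}\label{eq:gap}
0\le\cL^\star-\Bayes\le\min\Bigl\{\delta\Bayes,\ 1-\frac1m-\Bayes\Bigr\}.
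\end{equation}
\end{theorem}

\begin{proof}
The bound \eqref{eq:dim} follows from $d=n+1$, $K<36/\delta$ and $108\cdot36=3888$.

Let $q^z$ be the minimizer in \eqref{eq:loss} of least Euclidean norm. The function $\phi(\cdot,\lambda)$ is Lipschitz in the $\ell_\infty$ norm with constant $1+2\delta+1/m\le3$. Writing $q=q^z$ and $\sigma=q([m])$, we therefore have
\begin{equation}\label{eq:project}
\lp(z,\lambda)\ge\phi(Aq,\lambda)
=\Bigl(1-\frac1m\Bigr)(1-\sigma)+(1+\delta)\bigl(\sigma-q_\lambda-\xi_\lambda(q)\bigr).
\end{equation}
Equivalently,
\[
1-\lp(z,\lambda)\le\frac{1-\sigma}{m}-\delta\sigma+(1+\delta)\bigl(q_\lambda+\xi_\lambda(q)\bigr).
\]
Let $|S|=k\ge1$. By \eqref{eq:pool} and \eqref{eq:K},
\[
(1+\delta)\sum_{\lambda\in S}\bigl(q_\lambda+\xi_\lambda(q)\bigr)\le(1+\delta)\sigma+\delta(k-1)\sigma=\sigma+\delta k\sigma.
\]
Consequently,
\[
\sum_{\lambda\in S}\bigl(1-\lp(z,\lambda)\bigr)\le\frac km(1-\sigma)+\sigma\le1.
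\]
This is condition (a), and \eqref{eq:chain} follows.

At $z^y=A\one_{\{y\}}$, the distance term vanishes and $z^y_0=1$. The loss is then zero for class $y$ and at most $1+\delta$ for every other class. Hence the model $h(x)=z^{\lambda^\star(x)}$ has risk at most $(1+\delta)\Bayes$. The constant model $h=0$ has risk $1-1/m$. These two models give \eqref{eq:gap}.
\end{proof}

For $m\ge\max\{3,1/\delta\}$, the right-hand side of \eqref{eq:gap} is at most $2\delta\Delta^\star$. Theorem~\ref{thm:main} thus reduces the gap bound \eqref{eq:bolt} by the factor $2\delta$ at every value of the BER. It also gives a linear transfer of excess risk:
\begin{equation}\label{eq:transfer}
\Pr\{\widehat\Lambda_h\ne\Lambda\}-\Bayes\le\delta\Bayes+\bigl(\cL(h)-\cL^\star\bigr).
\end{equation}

\begin{remark}[Computational cost]
The saving is in the number of functions that the model must output. Evaluating \eqref{eq:loss} requires a linear program with $m+1$ variables. The constant in \eqref{eq:dim} has not been optimized, and the stated count falls below $m-1$ only for very large label sets.
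\end{remark}

\subsection{Exact Recovery under a Margin}
When the two most likely classes are separated, the minimal risk determines the BER exactly and randomization is unnecessary.

\begin{theorem}[Consistency under a margin]\label{thm:margin}
Suppose that the two largest coordinates of $\eta(X)$ differ by at least $\gamma>2\delta$ almost surely. Let $\widehat\lambda_h(x)$ be the smallest index of a largest coordinate of $q^{h(x)}$. Then the pooled loss has $\cL^\star=(1+\delta)\Bayes$, and every model satisfies
\[
\Pr\{\widehat\lambda_h(X)\ne\lambda^\star(X)\}\le\frac{4}{\gamma-2\delta}\bigl(\cL(h)-\cL^\star\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

\section{Limits of Universal Bounds}\label{sec:limits}

\subsection{Convex Losses}

\begin{theorem}[Necessary number of scores]\label{thm:lower}
For $0<\delta\le1/2$, every convex $\delta$-tight loss has $d\ge\ln(\delta m)/(3\delta)$ scores.
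\end{theorem}

\begin{proof}
Fix $0<\epsilon<\delta$. Let $P$ be the convex hull of the points $z^1,\ldots,z^m$ in Lemma~\ref{lem:char}(b), and put
\[
\tau=\frac{1-\delta}{1+\delta},\qquad P_y=(1-\tau)z^y+\tau P\subseteq P.
\]
By convexity, $\ell(\cdot,y)\le1+\delta+\epsilon$ on $P$, and hence $\ell(\cdot,y)\le1-\delta+\epsilon$ on $P_y$. By condition (a), each point lies in at most $1/(\delta-\epsilon)$ of the sets $P_y$. Comparing volumes in the affine hull of $P$, whose dimension is at most $d$, gives $m\tau^d\le1/(\delta-\epsilon)$. If $P$ is a single point, counting measure gives the same inequality. Now let $\epsilon\to0$ and use $\ln(1/\tau)\le3\delta$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower}, together with the exact loss on the simplex, give the tradeoff.

\begin{corollary}[Tightness versus number of scores]\label{cor}
For $0<\delta\le1/2$, the least number $d^\star$ of scores of a convex $\delta$-tight loss satisfies
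\[
\frac{\ln(\delta m)}{3\delta}\le d^\star\le
\min\Bigl\{m-1,\ \frac{4000}{\delta}\log_2\Bigl(\frac{36}\delta\Bigr)\ln(m+1)\Bigr\}.
\]
For $m\ge\delta^{-2}$, the two sides differ by a factor $\mathcal{O}(\log(1/\delta))$.
\end{corollary}

\subsection{Affine Losses and Label Embeddings}
At the population optimum, the methods of \cite{zs,nueve,mach} output a linear image $F\eta(x)$ of the posterior and classify from it. No such method attains \eqref{eq:transfer} with a number of scores nearly linear in $1/\delta$, even with a randomized decoder. Affine losses face the same obstacle.

\begin{theorem}[Quadratic barrier]\label{thm:barrier}
Let $m^{-1/2}\le\delta\le1/20$. Suppose that either
\begin{enumerate}
\item[(i)] there is an affine $\delta$-tight loss with $d$ scores, or
\item[(ii)] there are $F\in\R^{d\times m}$ and $\psi:\R^d\to\cP_m$ with $\langle p,\psi(Fp)\rangle\ge\max_\lambda p_\lambda-\delta$ for all $p\in\cP_m$.
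\end{enumerate}
Then $d+1\ge c\log m/(\delta^2\log(1/\delta))$ for an absolute constant $c>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

\subsection{Losses of BOLT Type}
We say that a loss is of \emph{BOLT type} if it is affine and $\cK$ is a closed cube. Such a loss can be evaluated directly on separately bounded outputs. The factor in \eqref{eq:bolt} can be improved within this class, but it cannot be brought close to one.

\begin{theorem}[Tightness within the BOLT type]\label{thm:box}
For every $m\ge3$, the following hold.
\begin{enumerate}
\item[(i)] An explicit loss of BOLT type with $2^{\lceil\log_2m\rceil}-1$ scores is $1/3$-tight.
\item[(ii)] Some loss of BOLT type with $\mathcal{O}(\log m)$ scores is $1/4$-tight.
\item[(iii)] No loss of BOLT type, with any number of scores, is $\delta$-tight for $\delta<1/6$.
\end{enumerate}
\end{theorem}
\begin{proof}
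See Appendix~\ref{app:box}.
\end{proof}

When $m$ is a power of two, the loss in (i) has exactly as many scores as BOLT. The implied constant in (ii) is absolute but very large.

\section{Conclusions}\label{sec:conclusion}
A convex universal bound can approach the BER within a factor $1+\delta$ using about $\delta^{-1}\log m$ scores, and for $m\ge\delta^{-2}$ this many are necessary. The pooled loss achieves this by controlling sums of overestimates while allowing individual ones to be large. We have not determined whether the factor $\log(1/\delta)$ in Corollary~\ref{cor} is needed, or where the best factor for losses of BOLT type lies between $7/6$ and $5/4$. Our results concern population risks, and the behavior of these losses in training remains to be tested.

\appendices

\section{Proof of Lemma~\ref{lem:char}}\label{app:char}
Condition (a) is equivalent to $\sum_\lambda[1-\ell(z,\lambda)]_+\le1$, so $\widehat\Lambda_h$ is well defined. Given $X=x$ and $\Lambda=\lambda$, it errs with probability at most $\ell(h(x),\lambda)$. No randomized classifier has error below the BER, and \eqref{eq:chain} follows. Under (b), the model $h(x)=z^{\lambda^\star(x)}$ has risk at most $(1+\delta)\Bayes+\epsilon$. Thus (a) and (b) imply $\delta$-tightness.

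Conversely, let the loss be $\delta$-tight. Tasks in which $\Lambda\sim p$ is independent of $X$ show that
\begin{equation}\label{eq:H}
1-\max_\lambda p_\lambda\le H(p):=\inf_{z\in\cK}\sum_\lambda p_\lambda\ell(z,\lambda)\le(1+\delta)\bigl(1-\max_\lambda p_\lambda\bigr).
\end{equation}
Taking $p$ uniform on $S$ gives (a). For (b), let $V$ be the set of $v\in\R^m$ for which some $z\in\cK$ satisfies $\ell(z,\lambda)<v_\lambda$ for all $\lambda$. This set is nonempty, open and convex, and it is preserved by increasing coordinates. Put $w_\lambda=(1+\delta)\one\{\lambda\ne y\}+\epsilon$. If $w\notin V$, there is a nonzero $p$ with $\langle p,v\rangle\ge\langle p,w\rangle$ on $V$. This $p$ must be nonnegative, so we may take $p\in\cP_m$. Then $H(p)\ge(1+\delta)(1-p_y)+\epsilon$, contradicting \eqref{eq:H}. Hence $w\in V$, which gives (b).
\hfill\qedsymbol

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}
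Put each class in each pool independently with probability $\rho=1/(4r)$. For pairwise disjoint sets $B,W,U\subseteq[m]$ with $|B|=b$, $|W|\le2r$ and $|U|\le r$, let
\[
J=J(B,W)=\{j:|G_j\cap B|=1,\ G_j\cap W=\emptyset\}.
\]
We first show that, with positive probability, all such triples satisfy
\begin{equation}\label{eq:triple}
\sum_{j\in J}|G_j\cap U|<|J|.
\end{equation}

Fix a triple and let $Y_j=\one\{j\in J\}(|G_j\cap U|-1)$. Since $(1-\rho)^r\ge3/4$,
\[
\theta:=\Pr\{j\in J\}\ge b\rho(1-\rho)^{3r}\ge\frac{27b}{256r}.
\]
The set $G_j\cap U$ is independent of the event $j\in J$. Therefore
\[
\EE[2^{Y_j}]=1-\theta+\frac\theta2(1+\rho)^{|U|}
\le1-\theta\Bigl(1-\frac{e^{1/4}}2\Bigr)\le1-\frac{b}{27r}.
\]
The variables $Y_j$ are independent, and \eqref{eq:triple} fails exactly when $\sum_jY_j\ge0$. By Markov's inequality, this has probability at most $\exp(-nb/(27r))\le(m+1)^{-4r}$. There are at most $m^b(m+1)^{3r}<(m+1)^{4r}$ triples. We may thus fix pools for which \eqref{eq:triple} always holds. Taking $U=\emptyset$ shows that $J$ is never empty.

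Now fix $q$ and $T$, put $t=q(T^c)$, and suppose that a set $B$ of $b$ classes satisfies \eqref{eq:bad}. Define
\[
W=(T\setminus B)\cup\{u\notin T\cup B:q_u>t/r\},\qquad O=(B\cup W)^c.
\]
Then $|W|\le2r$. Also $q(O)\le t$, and $q_u\le t/r$ for every $u\in O$. The vertices of the polytope $\{x\in[0,1]^O:\sum_ux_u\le r\}$ are indicator vectors. Hence the restriction of $q$ to $O$ is a convex combination of vectors $(t/r)\one_U$ with $U\subseteq O$ and $|U|\le r$; this is also true when $t=0$. By \eqref{eq:triple},
\[
\sum_{j\in J}q(G_j\cap O)\le\frac tr\,|J|.
\]
On the other hand, for $j\in J$ we have $G_j\cap O=G_j\setminus\{\lambda\}$, where $\lambda$ is the only member of $G_j\cap B$. By \eqref{eq:bad}, every term of this nonempty sum exceeds $t/r$, a contradiction.
\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:margin}}\label{app:margin}
Fix $x$ at which the margin condition holds, and let $p=\eta(x)$. Relabel the classes so that $p_1\ge\cdots\ge p_m$, and put $p_{m+1}=0$. For $z\in[0,1]^d$, write
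\[
q=q^z,\qquad\sigma=q([m]),\qquad\beta=\sigma-q_1,\qquad D=\sum_uq_u(p_1-p_u)\ge\gamma\beta.
\]
Apply \eqref{eq:pool} with $S=[k]$ and $y=1$, multiply by $p_k-p_{k+1}$, and sum over $k$. We have
\[
\sum_k(p_k-p_{k+1})\,q([k]^c)=D,\qquad\sum_k(p_k-p_{k+1})(k-1)=1-p_1\le1.
\]
Together with \eqref{eq:K}, this gives
\[
\sum_\lambda p_\lambda\xi_\lambda(q)\le\frac D2+\frac{\delta\beta}{1+\delta}.
\]
Next, average \eqref{eq:project} over $\lambda\sim p$ and use $\sigma-\langle p,q\rangle=\sigma(1-p_1)+D$. We obtain
\begin{align*}
\sum_\lambda p_\lambda\lp(z,\lambda)-(1+\delta)(1-p_1)
&\ge(1-\sigma)\Bigl(p_1-\frac1m-\delta(1-p_1)\Bigr)+\frac D2-\delta\beta\\
&\ge\Bigl(\frac\gamma2-\delta\Bigr)(1-\sigma+\beta)
=\Bigl(\frac\gamma2-\delta\Bigr)(1-q_1),
\end{align*}
because $p_1-1/m=m^{-1}\sum_u(p_1-p_u)\ge\gamma/2$.

The last expression is nonnegative, so $\cL^\star\ge(1+\delta)\Bayes$. Theorem~\ref{thm:main} gives equality. If a class other than $1$ is a largest coordinate of $q$, then $q_1\le1/2$ and the expression is at least $(\gamma-2\delta)/4$. Setting $z=h(x)$ and averaging over $X$ completes the proof.
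\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}
We use the following theorem of Alon \cite{alon}. Suppose that a real $m\times m$ matrix has diagonal entries at least $1/2$ and off-diagonal entries of absolute value at most $\zeta$, where $m^{-1/2}\le\zeta<1/4$. Then its rank is at least $c_0\log m/(\zeta^2\log(1/\zeta))$, for an absolute constant $c_0>0$. In each case, we construct such a matrix with $\zeta=4\delta$ and rank at most $d+1$.

\emph{Case (i).} Take the points of Lemma~\ref{lem:char}(b) with $\epsilon=\delta$, and let $M_{y\lambda}=1-\ell(z^y,\lambda)$. Since the loss is affine, $M$ has rank at most $d+1$. By (b), $M_{yy}\ge1-\delta$ and $M_{y\lambda}\ge-2\delta$. By (a) with $S=\{y,\lambda\}$, we have $M_{y\lambda}\le\delta$ for $\lambda\ne y$.

\emph{Case (ii).} Let $V=\{v\in\R^m:Fv=0,\ \sum_iv_i=0\}$, so that $\dim V^\perp\le d+1$. Take $v\in V$ with $\|v\|_1=1$ and an index $y$ with $v_y>0$. Choose $u$ with $v_u<0$, and note that $|v_i|\le1/2$ for all $i$.

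Define $p\in\cP_m$ by $p_i=|v_i|/2$ for $i\ne y,u$, splitting the remaining mass equally between $y$ and $u$. Then $p_y=p_u\ge1/4$ is the largest coordinate of $p$, and $p\pm v/2\in\cP_m$. Both of these vectors are decoded to $w=\psi(Fp)$. Therefore
\[
\langle p+v/2,w\rangle\ge p_y+v_y/2-\delta,\qquad\langle p-v/2,w\rangle\ge p_u-\delta.
\]
Averaging and using $\langle p,w\rangle\le p_y$ gives $v_y\le4\delta$. Applying this also to $-v$, we find $\|v\|_\infty\le4\delta\|v\|_1$ on $V$.

By the Hahn--Banach theorem, for each $y$ there is $f^y\in\R^m$ with $\|f^y\|_\infty\le4\delta$ and $\langle f^y,v\rangle=v_y$ on $V$. The vectors $\one_{\{y\}}-f^y$ lie in $V^\perp$ and form the rows of the required matrix.
\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:box}}\label{app:box}
Condition (a) says that the average loss over any $k$ classes is at least $1-1/k$. We use it in this form.

\emph{Part (i).} Let $s=\lceil\log_2m\rceil$, identify the classes with distinct vectors of $\mathbb F_2^s$, and put $\chi_a(\lambda)=(-1)^{a\cdot\lambda}$. Use a score $z_a\in[-1,1]$ for each $a\ne0$, fix $z_0=1$, and define
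\[
\ell(z,\lambda)=\frac43\Bigl(1-2^{-s}\sum_{a\in\mathbb F_2^s}z_a\chi_a(\lambda)\Bigr).
\]
By orthogonality, the scores $z_a=\chi_a(y)$ give loss $\frac43\one\{\lambda\ne y\}$. This proves (b).

For $|S|=k\ge1$, let $Z=\sum_{\lambda\in S}\chi_a(\lambda)$ with $a$ uniform. The total loss on $S$ is at least $\frac43(k-\EE|Z|)$, so it suffices to show that $\EE|Z|\le(k+3)/4$. Since $\EE Z^2=k$, this is equivalent to $\EE g(Z)\ge0$, where $g(t)=(|t|-1)(|t|-3)$.

If $k$ is odd, then $Z$ is odd and $g(Z)\ge0$. If $k$ is even, then $Z$ modulo $4$ is determined by the character $\chi_a(\sum_{\lambda\in S}\lambda)$. It is therefore either constant or uniform on $\{0,2\}$. We have $g\ge3$ on multiples of $4$ and $g\ge-1$ everywhere. The only remaining case is thus that $Z\equiv2\pmod4$ for all $a$. In this case $k\equiv2\pmod4$, by taking $a=0$. Also $k\ne2$, since two distinct vectors have a nonzero sum. Hence $k\ge6$, and $(|Z|-2)(|Z|-6)\ge0$ gives $\EE|Z|\le(k+12)/8\le(k+3)/4$.

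\emph{Part (ii).} For a pool $G$, costs $a,b>0$ and a score $t\in[0,1]$, consider the binary loss equal to $a(1-t)$ for $\lambda\in G$ and to $bt$ otherwise. Fix $\epsilon=1/2000$, $k_0=2000$ and $\rho=\epsilon/k_0$. A \emph{unit} is the sum of two random binary losses with separate scores:
\begin{itemize}
\item the first pool contains each class independently with probability $1/2$, and has $a=b=4/3$;
\item the second contains each class independently with probability $\rho$, and has $a=26/(63\rho)$ and $b=1/(6\rho)$.
\end{itemize}
At the scores $t=\one\{y\in G\}$, a unit has loss zero on class $y$. Its expected loss on any other class is at most $2/3+26/63+1/6=157/126$.

Let $2\le|S|=k\le k_0$. The least average of a binary loss over $S$ is $\min\{aN,b(k-N)\}/k$, where $N=|G\cap S|$. For the first pool, its expectation is $\frac23(1-c_k)$, where by the standard formulas for a simple random walk,
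\[
c_k=\frac{\EE|2N-k|}{k}=\binom{2j}{j}4^{-j}\le\frac1{\sqrt{3j+1}},\qquad j=\lfloor k/2\rfloor.
\]
For the second pool, the event $N=1$ alone contributes at least $(1-\epsilon)\min\{26/63,(k-1)/6\}$. We claim that
\[
\frac23(1-c_k)+\min\Bigl\{\frac{26}{63},\frac{k-1}6\Bigr\}\ge1-\frac1k.
\]
For $k=2,3$, this is an equality. For $k\ge4$, it follows from
\[
\frac23c_k-\frac1k\le\frac{kc_k^2}{9}\le\frac{2j+1}{9(3j+1)}\le\frac5{63}.
\]
The expected least average of a unit over $S$ is thus at least $(1-\epsilon)(1-1/k)$.

Now average $\lceil C\ln m\rceil$ independent units, each with its own scores. The units are bounded by an absolute constant. There are at most $m^2$ pairs $(y,\lambda)$ and at most $(m+1)^{k_0}$ sets $S$ to consider. For a large absolute constant $C$, Hoeffding's inequality and a union bound give a realization with two properties:
\begin{itemize}
\item at the scores associated with any $y$, every other class has loss at most $157/126+\epsilon$;
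\item at all scores, the average loss over any $k$ classes, $2\le k\le k_0$, is at least $(1-\epsilon)^2(1-1/k)$.
\end{itemize}
The average over a larger set is a mean of averages over its subsets of size $k_0$, so it is at least $(1-\epsilon)^3$. Dividing the loss by $(1-\epsilon)^3$ therefore gives (a). It also gives (b) with $\delta=1/4$, because $(157/126+\epsilon)/(1-\epsilon)^3<5/4$.

\emph{Part (iii).} Rescale the cube to $[0,1]^d$ and write $\ell(z,\lambda)=b_\lambda+\sum_jc_{j\lambda}z_j$. Suppose that this loss is $\delta$-tight. By \eqref{eq:H}, $H$ vanishes at the point masses, so $b_\lambda=\sum_j[-c_{j\lambda}]_+$. Minimizing over each score separately gives
\[
H=\sum_jH_j,\qquad H_j(p)=\min\Bigl\{\sum_\lambda p_\lambda[c_{j\lambda}]_+,\ \sum_\lambda p_\lambda[-c_{j\lambda}]_+\Bigr\}.
\]
Restrict attention to classes $1,2,3$. Let $u_S$ be uniform on $S$, and let $p^{y,t}$ put mass $1-t$ on $y$ and $t/2$ on each of the other two classes. We claim that
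\begin{equation}\label{eq:three}
\sum_{y=1}^3\lim_{t\downarrow0}\frac{H_j(p^{y,t})}{t}\ge\sum_{S\subset[3],\,|S|=2}H_j(u_S)+3H_j(u_{[3]}).
\end{equation}
Both sides vanish unless $(c_{j1},c_{j2},c_{j3})$ has entries of both signs. In that case, up to a permutation and a global sign, it equals $(\alpha,-\beta,-\beta')$ with $\alpha,\beta>0$ and $\beta'\ge0$. The right-hand side of \eqref{eq:three} is
\[
\tfrac12\min\{\alpha,\beta\}+\tfrac12\min\{\alpha,\beta'\}+\min\{\alpha,\beta+\beta'\}.
\]
The left-hand side is $\alpha+(\beta+\beta')/2$ if $\beta'>0$, and $(\alpha+\beta+\min\{\alpha,\beta\})/2$ if $\beta'=0$. In both cases \eqref{eq:three} holds. Summing over $j$ and applying \eqref{eq:H}, we obtain $3(1+\delta)\ge3\cdot\frac12+3\cdot\frac23$, that is, $\delta\ge1/6$.
\hfill\qedsymbol

\end{document}
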